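\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float,amsmath,amsthm,amssymb}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\ha}{\widehat{\boldsymbol{a}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\oU}{\overline{U}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{The Price of Incomplete Utility Exchange in Distributed Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
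\maketitle

\begin{abstract}
We study a network whose nodes want to maximize the sum of their local utilities. A node sets its own action, observes a noisy value of its own utility, and hears the current value of each other node with probability $p$. No other message can be sent. When the global utility is smooth and strongly concave, the stochastic perturbation algorithm of Li and Assaad guarantees a mean squared error of order $(pT)^{-1/2}$ after $T$ timeslots. We ask whether the missing values must slow the network down, and show that they need not. The optimal error has order $T^{-1/2}+\ee^{-\Theta(pT)}$, and the optimal regret has order $\sqrt{T}+p^{-1}\log(1+pT)$. Under Gaussian noise, the network matches a fully informed central controller, including the leading constant, if and only if $pT/\log T\to\infty$. The reason is that strong concavity lets every node signal to all the others through the amplitude of its perturbation. We also prove that the factor $p^{-1/2}$ is unavoidable when the performed actions are measured in the fourth mean.
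\end{abstract}

\section{Introduction}

In many networks the action of one node changes the utilities of the others, and these utilities can be measured but not written in closed form. Power control over fading channels is the standard example. Li and Assaad \cite{LA} proposed a model for this situation in which the only thing that nodes exchange is the current noisy value of their local utility. We call such a value a \emph{report}. Each report reaches each other node with probability $p$.

Their algorithm, distributed optimization using stochastic perturbation (DOSP), converges for every $p>0$, but more slowly when $p$ is small. For a fixed number of nodes, their bound on the mean squared error after $T$ timeslots has order $(pT)^{-1/2}$ at best. This looks optimal. A node hears each neighbor about $pT$ times, and $n$ noisy function values locate a maximizer only up to a squared error of order $n^{-1/2}$.

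This paper asks what the missing reports really cost, when any algorithm is allowed but the exchange is kept exactly as in \cite{LA}. The answer has four parts: \emph{i}) one algorithm, which does not know $p$, has error at most $CT^{-1/2}$ for large $T$, with $C$ independent of $p$; \emph{ii}) reaching error $\varepsilon$ takes $\Theta(\varepsilon^{-2}+p^{-1}\log(1/\varepsilon))$ timeslots, against $p^{-1}\varepsilon^{-2}$ in \cite{LA}, and we find the optimal regret up to a constant factor for all $p$ and $T$; \emph{iii}) the dependence on $p$ cannot be removed from the fourth moment of the performed actions; \emph{iv}) under Gaussian noise, $K\log T$ reports per link give an error that is $1+\Theta(1/K)$ times that of a central controller, for large $K$.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} states the model. Section~\ref{sec:example} explains the mechanism on two nodes. Section~\ref{sec:algo} gives the algorithm and its convergence. Section~\ref{sec:rate} determines the optimal rates, and Section~\ref{sec:conclusion} closes with open points. All proofs are in the Appendix.

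\section{Related Work}\label{sec:related}

For centralized optimization of a smooth strongly concave function from noisy values, the optimal order $T^{-1/2}$ is classical \cite{PT,Shamir}. The analysis of DOSP reaches this order with step-size $\beta_0k^{-3/4}$ and perturbation $\gamma_0k^{-1/4}$. It requires $\beta_0\gamma_0\gtrsim1/p$ and gives a constant of order at least $\gamma_0^2+\beta_0/\gamma_0\gtrsim p^{-1/2}$. The extension to sporadically active nodes \cite{LAZ} also estimates the gradient from the received reports. We know of no better dependence on $p$ in this model, and of no lower bound that involves $p$.

More is known when nodes may choose their messages. Zeroth-order methods can exchange iterates over random graphs \cite{Sahu} or relay utility differences \cite{TRL}. Tsitsiklis and Luo \cite{TL} showed that quantized gradient increments solve a strongly convex problem with logarithmically many bits. Salgia and Zhao \cite{SZ} obtained logarithmic bit counts and lower bounds for distributed linear bandits. The last two works use reliable digital links, which our nodes do not have. Erasures of the commands sent to a bandit agent are known to have an additive cost \cite{Hanna}, but there the learner sees every reward.

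Signalling through actions appears in completely uncoupled learning \cite{MYP}, in multiplayer bandits \cite{BP} and in coded power control \cite{LL}. These works rely on a coupling between the agents, such as interdependence, collisions or an observation channel. We assume no such coupling. The channel that we use comes from the strong concavity of the objective.

Our algorithm borrows gradient increments from \cite{TL}, the zooming quantizer from Brockett and Liberzon \cite{BL}, and tree codes from Schulman \cite{Schulman}. Codes of this kind were applied to control over noisy links in \cite{SM,ORS}. Our lower bounds use standard tools, namely two-point testing, the entropy bound on estimation error \cite{CT}, and a local perturbation hidden at a random position (see, \emph{e.g.}, \cite{Loginov}).

\section{System Model}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\be_j$ for the $j$-th unit vector. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $N,\mu,L,G,\sigma$ introduced below, and never on $p$ or $T$. The symbol $\asymp$ means equality up to such constants.

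\subsection{Problem formulation}

There are $N\geq2$ nodes. Let $\cA=[-1,1]^N$ and $\cA_0=[-\frac12,\frac12]^N$. In timeslot $k\geq1$, node $i$ performs an action $\widehat a_{i,k}\in[-1,1]$ and observes
\[
\tu_{i,k}=U_i(\ha_k)+\xi_{i,k}.
\]
Here $U_i(\ba)=\E_{\mathbf S}\,u_i(\ba,\mathbf S)$ is the local utility averaged over the i.i.d.\ environment state. The term $\xi_{i,k}$ collects the fluctuation of that state and the measurement noise. Node $i$ then hears the reports $\tu_{j,k}$ of a random set $\cI_{i,k}$ of other nodes. The goal is to find the maximizer $\ba^*$ of $F=\sum_iU_i$.

A \emph{distributed algorithm} is any rule by which node $i$ computes an estimate $a_{i,k}$ and its next action from what it has observed and heard up to slot $k$. Nodes know their indices and the parameters $N,\mu,L,G,\sigma$. They cannot edit, delay or relay a report. Our lower bounds also allow a common random seed and knowledge of the sender of each report. We measure the mean squared error, the regret and the cumulative fourth moment,
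\[
D_T=\E\|\ba_T-\ba^*\|^2,\qquad R_T=\sum_{k=1}^T\E\big(F(\ba^*)-F(\ha_k)\big),\qquad Z_T=\sum_{k=1}^T\E\|\ha_k-\ba^*\|^4 .
\]

\subsection{Basic assumptions}

Fix $0<3\mu\leq L\leq G$ and $\sigma>0$.
\begin{itemize}
\item \emph{A1}. (local utilities) Each $U_i$ is twice continuously differentiable on $\cA$, with $\|\nabla^2U_i\|\leq L$, $|U_i(\mathbf0)|\leq G$ and $\|\nabla U_i(\mathbf0)\|\leq G$.
\item \emph{A2}. (global utility) We have $\nabla^2F\preceq-\mu\mathbf I$ on $\cA$, and $\ba^*\in\cA_0$.
\item \emph{A3}. (noise) Given the past and the current actions, $\xi_{i,k}$ has mean zero and variance at most $\sigma^2$. The noises of different nodes may be correlated.
\item \emph{A4}. (exchange) The events $\{j\in\cI_{i,k}\}$, $j\neq i$, have probability $p\in(0,1]$. They are independent of each other, of the past and of the current noise.
\end{itemize}
Assumption \emph{A4} is the exchange model of \cite{LA}. Unlike that paper, we bound the Hessian of each $U_i$ rather than only that of $F$, and we use strong concavity on all of $\cA$ rather than only at $\ba^*$. A local utility need not be concave, and it may be identically zero.

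In the \emph{Gaussian model}, the $\xi_{i,k}$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. For this model, let $D_T^*(p)$ be the infimum, over distributed algorithms that may depend on $p$ and $T$, of the supremum of $D_T$ over utilities satisfying \emph{A1}--\emph{A2}. Define $R_T^*(p)$ and $Z_T^*(p)$ likewise. Let $D_T^{\mathrm c}$ be the corresponding optimal error of a \emph{controller}, which chooses the whole vector $\ha_k$, possibly at random, and sees all $N$ values in every slot. Clearly $D_T^{\mathrm c}\leq D_T^*(p)$.

\section{Motivating example}\label{sec:example}

Take $N=2$, $U_1=0$ and $U_2(\ba)=\phi(a_1)-\mu a_2^2/2$, with $\phi$ unknown. Node~1 controls $a_1$, but hears only about $pT$ values of $U_2$. Node~2 sees all $T$ values, but does not control $a_1$. If node~2 keeps its action fixed, node~1 has a problem with about $pT$ samples, which is the origin of the rate $(pT)^{-1/2}$.

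Node~2 can do more. If node~1 probes $\phi$ on an agreed schedule, node~2 can estimate $\phi'$ from all the samples. It can then lower its own reports by moving $a_2$ away from zero, and node~1 notices this after a constant number of reports. A few reports can therefore carry one digit of an estimate that was built from many samples.

In a general network we do not know whose utility $a_j$ affects, or in which direction. But oscillating $a_j$ always lowers the average of $F$, and every node can estimate $F$. This applies, for instance, to the log-SINR power control utility of \cite{LA}, whose energy cost makes it strongly concave on every box.

\section{Distributed optimization algorithm using amplitude signalling}\label{sec:algo}

\subsection{Sending one bit}

We use the estimator of the global utility from \cite{LA},
\begin{equation}\label{eq:f}
\widetilde f_{i,k}=\tu_{i,k}+\frac{N-1}{|\cI_{i,k}|}\sum_{j\in\cI_{i,k}}\tu_{j,k},
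\end{equation}
with $\widetilde f_{i,k}=0$ when $\cI_{i,k}$ is empty. Let $\by\in\cA_0$ be a base point, of which node $i$ needs to know only $y_i$. Node $j$ sends a bit with amplitude $h\in(0,\frac12]$ and length $\ell$ by using two blocks of $2\ell$ slots. In the block selected by the bit it alternates between $y_j+h$ and $y_j-h$, and in the other block it performs $y_j$. Every other node $i$ performs $y_i$ throughout, and decides for the block in which the sum of $\widetilde f_{i,k}$ is smaller.

\begin{lem}\label{lem:bit}
Under A1--A4, and given the past, each node decodes the bit wrongly with probability at most $C/(p\ell h^4)$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:bit}.
\end{IEEEproof}

An element of a finite set is sent as a bit string of fixed length. An invalid string is read as a default element.

\subsection{Algorithm}

The algorithm runs in epochs $n=1,2,\ldots$ Put
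\[
\kappa=\frac{\mu}{NL},\quad\rho=1-\frac\kappa2,\quad\lambda=\sqrt\rho,\quad\gamma_n=\frac{\lambda^n}{2},\quad b=\sqrt N(L+1),\quad A=\frac{2b}{L\kappa},\quad B=\lceil b+10LA\rceil .
\]
A \emph{state} $z=(\bx,\bg_1,\ldots,\bg_N,r)$ consists of a point $\bx\in\cA_0$, guesses $\bg_j\in\mathbb R^N$ of the local gradients, and a resolution $r>0$. The initial state is $z_0=(\mathbf0,\ldots,\mathbf0,\gamma_0)$.

Given a state and a new gradient estimate $\widehat\bg_j$, the \emph{message} $w_j$ is the vector $(\widehat\bg_j-\bg_j)/r$ with each entry rounded to the nearest integer. If the result is not in $\{-B,\ldots,B\}^N$, the message is the overflow symbol $\bot$. A \emph{command} is a tuple $w=(w_1,\ldots,w_N)$ of messages. In epoch $n$ it turns $z$ into a new state $\Gamma_n(z,w)$. If some $w_j$ is $\bot$, then $r$ is doubled and nothing else changes. Otherwise
\begin{equation}\label{eq:update}
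\bg_j'=\bg_j+rw_j,\qquad\bx'=\mathtt{Proj}_{\cA_0}\Big(\bx+\frac1{NL}\sum_j\bg_j'\Big),\qquad r'=\max\{\rho r,\gamma_n\}.
\end{equation}
Every word of $n$ commands thus defines a state, and that state has $r\geq\gamma_n$.

We want to spend only a constant number of reports on each bit, so decoding errors will keep occurring. A tree code lets the nodes repair them later. By \cite[Lemma~1]{Schulman}, there are a finite alphabet $\Sigma$ and a map $\mathcal T$ from nonempty command words to $\Sigma$ with the following property. If two words of length $n$ first differ at position $t$, then their prefixes of length $s$ have different images for at least half of the indices $s\in\{t,\ldots,n\}$. The alphabet size there does not depend on the depth, so K\"onig's lemma gives one map for all lengths. The \emph{codeword} of a word is the list of the images of its prefixes.

Node~1 keeps the true command word, which defines the state $z_n$ after epoch $n$. Node $i$ keeps a copy $z_n^{(i)}$, with $z_n^{(1)}=z_n$. Let $y_{i,n}$ be the $i$-th coordinate of the point in that copy. The estimate $\ba_k$ is $\by_n$, where $n$ is the number of epochs completed by the end of slot $k$. Algorithm~\ref{alg} has a predefined schedule $(m_n,\ell_n,h_n)$, and it sends a constant number of bits per epoch.

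\begin{algorithm}[h]
\caption{\label{alg}Amplitude signalling algorithm for each node $i$}
\begin{enumerate}
\item Set $z_0^{(i)}=z_0$ and $n=1$.
\item For $l=1,\ldots,N$, take part in performing $\by_{n-1}+\gamma_n\be_l$ for $m_n$ slots and then $\by_{n-1}-\gamma_n\be_l$ for $m_n$ slots. The $l$-th entry of $\widehat\bg_i$ is the difference of the two averages of $\tu_{i,k}$, divided by $2\gamma_n$.
\item Compute $w_i$ from $\widehat\bg_i$ and $z_{n-1}^{(i)}$. Nodes $2,\ldots,N$ send their messages in turn, with base point $\by_{n-1}$, amplitude $h_n$ and length $\ell_n$.
\item Node~1 forms a command from $w_1$ and the messages it has decoded, and appends it to its word. It sends the image of the new word under $\mathcal T$ in the same way.
\item If $i\neq1$, find a word of length $n$ whose codeword is nearest in Hamming distance to the $n$ symbols decoded so far. Let $z_n^{(i)}$ be the state defined by this word.
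\item Increase $n$ by one and return to step 2.
\end{enumerate}
\end{algorithm}

\subsection{Convergence results}

We follow the error $E$ of a state through the potential $V$, where
\[
E(z)=\max\Big\{\frac{\|\bx-\ba^*\|}{A},\ \max_j\frac{\|\bg_j-\nabla U_j(\ba^*)\|}{4LA}\Big\},\qquad V(z)=\max\Big\{\frac{E(z)^2}{r},\,r\Big\}.
\]
Note that $V\geq\max\{E,r\}$. A correct command decreases $V$ down to the floor $\gamma_n$, and a wrong one does bounded harm.

\begin{lem}\label{lem:potential}
Assume A1--A2. There is a constant $H\geq1$ such that the following holds for every state $z$ with $r\geq\gamma_{n-1}$.
\begin{enumerate}
\item[i)] For every command $w$, we have $V(\Gamma_n(z,w))\leq\rho HV(z)$.
\item[ii)] If $w$ is computed from $z$ and from estimates with $\|\widehat\bg_j-\nabla U_j(\bx)\|_\infty\leq L\gamma_n$ for all $j$, then $V(\Gamma_n(z,w))\leq\max\{\rho V(z),\gamma_n\}$.
\end{enumerate}
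\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:potential}.
\end{IEEEproof}

\begin{lem}\label{lem:moment}
Assume A1--A4. There are constants $M\geq1$ and $C$ with the following property. If $m_n\geq M\gamma_n^{-4}$ for all $n$ and $\ell_n\geq M/(ph_n^4)$ for all $n>n_0$, then
\[
\E\,V(z_n^{(i)})^4\leq C\gamma_n^4\quad\text{for all }i,\qquad\E\|\by_n-\ba^*\|^4\leq C\gamma_n^4
\]
for all $n\geq n_1$. Here $n_1$ depends only on $n_0$ and the model parameters, and $n_1=0$ if $n_0=0$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:moment}.
\end{IEEEproof}

The probability $p$ enters Lemma~\ref{lem:moment} only through the signalling length. This gives our first result.

\begin{thm}\label{thm:universal}
Assume A1--A4. Run Algorithm~\ref{alg} with $m_n=\lceil M\gamma_n^{-4}\rceil$, $\ell_n=\lceil\gamma_n^{-3}\rceil$ and $h_n=\sqrt{\gamma_n/2}$, a schedule that does not involve $p$. For every $p\in(0,1]$, both $\ba_k$ and $\ha_k$ converge to $\ba^*$ almost surely. Moreover, there is $k_0(p)$ such that
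\[
D_k\leq Ck^{-1/2}\quad\text{and}\quad R_k\leq Ck^{1/2},\qquad\forall k\geq k_0(p),
\]
with $C$ independent of $p$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\section{Convergence rate}\label{sec:rate}

Theorem~\ref{thm:universal} confines the effect of $p$ to a transient. We first determine the size of this transient, and then turn to the leading constant.

\subsection{General analysis}

The upper bounds in this subsection are attained by Algorithm~\ref{alg}, and they hold for any noise satisfying \emph{A3}.

\begin{thm}\label{thm:rate}
For all $T\geq1$ and $p\in(0,1]$,
\begin{equation}\label{eq:D}
c\big(T^{-1/2}+\ee^{-CpT}\big)\leq D_T^*(p)\leq C\big(T^{-1/2}+\ee^{-cpT}\big),
\end{equation}
\begin{equation}\label{eq:R}
R_T^*(p)\asymp\sqrt T+\frac{\log(1+pT)}{p}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
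\end{IEEEproof}

For large $T$, the error therefore has the centralized order when $p\geq C\log T/T$, and it does not when $p\leq c\log T/T$. For the regret the transition is at $p\asymp\log T/\sqrt T$.

The schedules behind Theorems~\ref{thm:universal} and~\ref{thm:rate} occasionally use perturbations much larger than $\gamma_n$. The fourth moment detects such excursions, and it does pay for the missing reports.

\begin{thm}\label{thm:fourth}
For all $T\geq1$ and $p\in(0,1]$, we have $Z_T^*(p)\asymp p^{-1}\log(1+pT)$. In particular, if an algorithm guarantees $\E\|\ha_k-\ba^*\|^4\leq\Omega^2/k$ for all large $k$, uniformly over the utilities, then $\Omega\geq cp^{-1/2}$.
\end{thm}
\begin{IEEEproof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
Curvature is essential. Let $pT\geq C$ and $\varepsilon=\sigma/(2\sqrt{pT})$. Take $U_2=-\varepsilon(a_1\pm\frac12)^2$ and all other utilities zero, so that $F$ is concave but \emph{A2} fails. The two choices differ by at most $2\varepsilon$, and the observations of node~1 do not depend on the other actions. In the Gaussian model, the two laws of these observations have Kullback--Leibler divergence at most $2pT\varepsilon^2/\sigma^2=\frac12$. By Pinsker's inequality, node~1 errs on the sign with probability at least $\frac14$ for one of the choices. The expected utility gap is then at least $\varepsilon/16\asymp(pT)^{-1/2}$.
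\end{remark}

\subsection{A special case: the exact constant under Gaussian noise}

In the Gaussian model we can compare the network with the controller without losing a constant factor. We let $p=p_T$ depend on the horizon, so that $p_TT$ is the expected number of reports delivered on a link.

\begin{thm}\label{thm:constant}
The limit $\Lambda=\lim_{T\to\infty}\sqrt TD_T^{\mathrm c}$ exists in $(0,\infty)$. There are constants $c,C,K_0$ such that, for every $K\geq K_0$:
\begin{enumerate}
\item[i)] if $p_TT\geq K\log T$ for all large $T$, then $\limsup\sqrt TD_T^*(p_T)\leq\Lambda(1+C/K)$;
\item[ii)] if $p_TT\leq K\log T$ for all large $T$, then $\liminf\sqrt TD_T^*(p_T)\geq\Lambda(1+c/K)$.
\end{enumerate}
Consequently, $D_T^*(p_T)/D_T^{\mathrm c}\to1$ if and only if $p_TT/\log T\to\infty$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:constant}.
\end{IEEEproof}

The proof does not need the value of $\Lambda$. For part \emph{i}), the problem near $\ba^*$ is a rescaled copy of the whole problem, so the network can imitate a controller that has a fixed horizon, using a bounded number of further bits. For part \emph{ii}), the network must spend a fraction $c/K$ of its slots away from $\ba^*$ in order to signal. A controller that imitates the network can skip those slots.

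\section{Conclusion}\label{sec:conclusion}

When nodes exchange only raw utility values and the global utility is strongly concave, missing reports add a delay of order $p^{-1}\log(1/\varepsilon)$ to the time needed for error $\varepsilon$. Under Gaussian noise, the network is asymptotically as good as a central controller exactly when the number of reports per link grows faster than $\log T$. Our constants are large, and their dependence on $N$ has not been optimized. Finding that dependence, and a scheme as simple as DOSP with the same rates, remains open.

\appendix

\subsection{Proof of Lemma~\ref{lem:bit}}\label{app:bit}

Let $q=\Pb(\cI_{i,k}\neq\emptyset)=1-(1-p)^{N-1}\geq p$. Given $|\cI_{i,k}|=s\geq1$, each $j\neq i$ lies in $\cI_{i,k}$ with probability $s/(N-1)$. Hence the conditional mean of $\widetilde f_{i,k}$ given the past is $qF(\ha_k)$. This is the calculation of \cite{LA}, where the exponent is printed as $N$.

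The weights in (\ref{eq:f}) are nonnegative and sum to $N$. Each $\tu_{j,k}$ has conditional second moment at most $C$, by \emph{A1} and \emph{A3}. So the conditional second moment of $\widetilde f_{i,k}$ is at most $Cq$.

Subtract the sum over the oscillating block from the sum over the other block. By \emph{A2}, the result has mean
\[
q\ell\big(2F(\by)-F(\by+h\be_j)-F(\by-h\be_j)\big)\geq q\ell\mu h^2 .
\]
Its variance is at most $Cq\ell$, since martingale differences are orthogonal. By Chebyshev's inequality, it is nonpositive with probability at most $C/(q\ell h^4)\leq C/(p\ell h^4)$.

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

Primes refer to $\Gamma_n(z,w)$. Put $\bar r=\max\{E,r\}$, so that $V=\bar r^2/r$. We use $\sum_j\nabla U_j(\ba^*)=\mathbf0$ and $\rho\geq\frac12$. The projection does not increase the distance to $\ba^*\in\cA_0$.

\emph{i}) If $w$ contains $\bot$, then $V'\leq2V$. Otherwise (\ref{eq:update}) gives
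\[
\|\bg_j'-\nabla U_j(\ba^*)\|\leq(4LA+\sqrt NB)\bar r,\qquad\|\bx'-\ba^*\|\leq A\bar r+L^{-1}(4LA+\sqrt NB)\bar r .
\]
Thus $E'\leq H_0\bar r$ with $H_0=5+\sqrt NB/(LA)$. Since $\rho r\leq r'\leq r$, we get $V'\leq H_0^2V/\rho$. Both cases are covered by $H=(H_0/\rho)^2$.

\emph{ii}) Suppose first that some $w_j$ is $\bot$. Then
\[
Br<\|\widehat\bg_j-\bg_j\|\leq br+L\|\bx-\ba^*\|+\|\nabla U_j(\ba^*)-\bg_j\|\leq br+5LAE .
\]
Hence $E>2r$, and $V'=E^2/(2r)=V/2\leq\rho V$.

Suppose now that there is no overflow. Then $\|\bg_j'-\nabla U_j(\bx)\|\leq\sqrt N(L\gamma_n+r/2)\leq br$. Since $-NL\mathbf I\preceq\nabla^2F\preceq-\mu\mathbf I$, the exact gradient step of size $1/(NL)$ multiplies the distance to $\ba^*$ by at most $1-\kappa$. Using $b=\kappa LA/2$, we obtain
\[
\|\bx'-\ba^*\|\leq(1-\kappa)AE+br/L\leq\rho A\bar r,\qquad\|\bg_j'-\nabla U_j(\ba^*)\|\leq LAE+br\leq2LA\bar r .
\]
So $E'\leq\rho\bar r$, and $E'^2/r'\leq\rho V$. Finally, $r'\leq\max\{\rho V,\gamma_n\}$.

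\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Call epoch $n$ \emph{faulty} if some node decodes some bit wrongly, or if $\|\widehat\bg_j-\nabla U_j(\by_{n-1})\|_\infty>L\gamma_n$ for some $j$. Let $X_n$ be the indicator of this event, and let $\mathcal F_n$ be the history up to the end of epoch $n$.

Each entry of $\widehat\bg_j$ has bias at most $L\gamma_n/2$ and variance at most $\sigma^2/(2m_n\gamma_n^2)$. Chebyshev's inequality, Lemma~\ref{lem:bit} and a union bound give $\Pb(X_n=1\mid\mathcal F_{n-1})\leq C/M$ for $n>n_0$. We fix $M\geq1$ so large that this is at most
\[
\delta=\min\Big\{\frac{1-\lambda^4}{2H^{20}},\ \frac1{(4H^4)^4}\Big\}.
\]

\subsubsection{Decoding errors}
Say that a decoded word of length $n$ has \emph{depth} $d\geq1$ if it first differs from the true word at position $n-d+1$, and depth $0$ if it is correct. For $d\geq1$, the two codewords agree before that position and differ in at least $d/2$ of the last $d$ positions. The received sequence is at least as close to the decoded codeword as to the true one. So at least $d/4$ of the last $d$ symbols were received wrongly. In particular, the event
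\[
\mathcal B_{n,d}=\{X_{n-d+1}+\cdots+X_n\geq d/4\}
\]
occurs. A union bound over sets of $\lceil d/4\rceil$ epochs gives
\begin{equation}\label{eq:burst}
\Pb(\mathcal B_{n,d}\mid\mathcal F_{n-d})\leq2^d\delta^{d/4}\leq(2H^4)^{-d}\qquad\text{if }n-d\geq n_0 .
\end{equation}
If $n-d<n_0$, the same bound holds with an extra factor $\delta^{-n_0}$.

Define $Q_0=0$ and $Q_n=\max\{0,Q_{n-1}+5X_n-1\}$. On $\mathcal B_{n,d}$ we have $Q_n\geq5d/4-d=d/4$. Hence $Q_n=0$ implies that all the copies equal $z_n$.

\subsubsection{The true state}
Let $W_n=H^{Q_n}V(z_n)/\gamma_n\geq1$, and note that $W_0\leq C$. By Lemma~\ref{lem:potential}~\emph{i}), any command multiplies the ratio $V/\gamma$ by at most $\rho H/\lambda=\lambda H$. There are three cases.
\begin{itemize}
\item If $X_n=0$ and $Q_{n-1}=0$, then $\by_{n-1}$ is the point of $z_{n-1}$ and Lemma~\ref{lem:potential}~\emph{ii}) applies. So $W_n\leq\max\{\lambda W_{n-1},1\}$.
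\item If $X_n=0$ and $Q_{n-1}\geq1$, then $Q_n=Q_{n-1}-1$. So $W_n\leq\lambda W_{n-1}$.
\item If $X_n=1$, then $Q_n=Q_{n-1}+4$. So $W_n\leq H^5W_{n-1}$.
\end{itemize}
Put $\vartheta=(1+\lambda^4)/2\in(\frac12,1)$ and $\overline W=(H^{5n_0}W_0)^4$. Then $W_n^4\leq\overline W$ for $n\leq n_0$. For $n>n_0$ we have $\E W_n^4\leq(\lambda^4+\delta H^{20})\E W_{n-1}^4+1\leq\vartheta\,\E W_{n-1}^4+1$. Therefore
\[
\E W_n^4\leq\vartheta^{n-n_0}\overline W+(1-\vartheta)^{-1},\qquad\forall n\geq n_0 .
\]

\subsubsection{The copies}
A copy of depth $d$ is obtained from $z_{n-d}$ by $d$ commands, so it satisfies $V(z_n^{(i)})/\gamma_n\leq H^dW_{n-d}$. By (\ref{eq:burst}), for $n\geq n_0$,
\begin{align*}
\gamma_n^{-4}\,\E V(z_n^{(i)})^4&\leq\sum_{d=0}^{n-n_0}2^{-d}\,\E W_{n-d}^4+\delta^{-n_0}\overline W\sum_{d>n-n_0}2^{-d}\\
&\leq\frac2{1-\vartheta}+\big(n-n_0+1+\delta^{-n_0}\big)\vartheta^{n-n_0}\overline W .
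\end{align*}
The last term tends to zero, and it is at most $C$ for all $n$ if $n_0=0$. The bound on $\by_n$ follows from $|y_{i,n}-a_i^*|\leq AV(z_n^{(i)})$.

\subsection{Proof of Theorem~\ref{thm:universal} and of the upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:fourth}}\label{app:upper}

Let $k_n$ be the last slot of epoch $n\geq1$, so that $m_n\leq k_n\leq C\sum_{s\leq n}(m_s+\ell_s)$. All the schedules below have $h_s\geq\gamma_s$. We have $F(\ba^*)-F(\ba)\leq\frac{NL}2\|\ba-\ba^*\|^2$. So Lemma~\ref{lem:moment} bounds the expected regret of an epoch $s>n_1$ by
\begin{equation}\label{eq:epoch}
C(m_s\gamma_s^2+\ell_sh_s^2).
\end{equation}

\subsubsection{Theorem~\ref{thm:universal}}
Here $p\ell_nh_n^4\geq p/(4\gamma_n)\to\infty$, so Lemma~\ref{lem:moment} applies with some $n_0(p)$. Then $\sum_n\E\|\by_n-\ba^*\|^4<\infty$, and $\by_n\to\ba^*$ almost surely. Since $h_n\to0$, the performed actions converge too.

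We have $k_n\asymp\gamma_n^{-4}$. For $k_n\leq k<k_{n+1}$ and $n>n_1$, this gives $D_k\leq C\gamma_n^2\leq Ck^{-1/2}$. The bound (\ref{eq:epoch}) is at most $C\gamma_s^{-2}$, and its sum over $s\leq n+1$ is at most $C\sqrt k$. The first $n_1$ epochs add a finite amount, which is below $\sqrt k$ for large $k$.

\subsubsection{Upper bound in (\ref{eq:D})}
Take
\begin{equation}\label{eq:schedule}
h_n=\tfrac12,\qquad\ell_n=\lceil16M/p\rceil,\qquad m_n=\lceil M\gamma_n^{-4}\rceil,
\end{equation}
so that $n_0=0$. If $n$ epochs are complete at time $T$, then $D_T\leq C\gamma_n^2$ and $T<k_{n+1}\leq C(\gamma_n^{-4}+(n+1)/p)$. So either $\gamma_n^{-4}\geq cT$ or $n+1\geq cpT$. In both cases $\gamma_n^2\leq C(T^{-1/2}+\ee^{-cpT})$.

\subsubsection{Upper bound in (\ref{eq:R})}
If $pT\leq1$, the trivial bound $R_T\leq CT$ suffices. Otherwise use (\ref{eq:schedule}) with $m_n$ increased to $\lceil M\gamma_n^{-4}+\gamma_n^{-2}/p\rceil$. If $n$ epochs are complete at time $T$, then (\ref{eq:epoch}) gives $R_T\leq C(\gamma_n^{-2}+(n+1)/p)$. This settles the case $n=0$. For $n\geq1$, the inequality $m_n\leq T$ gives $\gamma_n^{-2}\leq\min\{\sqrt T,pT\}$, and hence $n+1\leq C\log(1+pT)$.

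\subsubsection{Upper bound in Theorem~\ref{thm:fourth}}
Take $h_n=\gamma_n$ and $m_n=\ell_n=\lceil M/(p\gamma_n^4)\rceil$. A slot $k$ of epoch $n$ satisfies $1+pk\leq C\gamma_n^{-4}$. So $\E\|\ha_k-\ba^*\|^4\leq C\gamma_n^4\leq C/(1+pk)$. Summing over $k\leq T$ gives $Z_T\leq Cp^{-1}\log(1+pT)$.

\subsection{Proof of the lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:fourth}}\label{app:lower}

We work in the Gaussian model, with $U_j=0$ for $j\neq2$.

\subsubsection{The terms without $p$}
This is the classical two-point argument. Let $\tau^2=\min\{1,\sigma/(2\mu\sqrt T)\}$ and
\[
U_2(\ba)=-\mu\|\ba\|^2\pm\mu\tau^2\sin(a_1/\tau).
\]
Both choices satisfy \emph{A1}--\emph{A2}. Their maximizers are $\pm\tau t_0\be_1$, where $t_0\in(0,\frac12)$ solves $2t_0=\cos t_0$. Even for a controller, the two laws of the observations have divergence at most $2T\mu^2\tau^4/\sigma^2\leq\frac12$. So every test of a uniformly random sign errs with probability at least $\frac14$.

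On average over the sign, each of $\ba_T,\ha_1,\ldots,\ha_T$ thus has mean squared error at least $\tau^2t_0^2/4$. Hence $D_T^*(p)\geq D_T^{\mathrm c}\geq cT^{-1/2}$ and, by \emph{A2}, $R_T^*(p)\geq c\sqrt T$.

\subsubsection{The terms with $p$}
Let $U_2(\ba)=-\frac\mu2\|\ba-\theta\be_1\|^2$, with $\theta$ uniform on $[-\frac12,\frac12]$. We average $D_T$, $R_T$ and $Z_T$ over $\theta$. Let $O_0$ be the random seed, and let $O_k$ be everything that node~1 observes and hears in slot $k$.

Given $\theta$ and the past of the whole network, the law of $O_k$ depends only on $\Delta_k=U_2(\ha_k)$. Its divergence from the law with $\Delta_k=0$ is $p\Delta_k^2/(2\sigma^2)$. Hence
\[
I(\theta;O_k\mid O_0,\ldots,O_{k-1})\leq I(\Delta_k;O_k)\leq\frac{p\,\E\Delta_k^2}{2\sigma^2}.
\]
By the chain rule, $2I(\theta;O_0,\ldots,O_T)\leq\alpha pZ_T$ with $\alpha=\mu^2/(4\sigma^2)$.

Any estimate of $\theta$ from data $O$ has mean squared error at least $\exp(2h(\theta\mid O))/(2\pi\ee)$, where $h$ is differential entropy \cite[Sec.~8.6]{CT}. Here $h(\theta)=0$. So each of $a_{1,T},\widehat a_{1,1},\ldots,\widehat a_{1,T}$ has mean squared error at least
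\[
(2\pi\ee)^{-1}\exp(-\alpha pZ_T).
\]
Squared distances in $\cA$ are at most $4N$. Thus $Z_T\leq16N^2T$, and $D_T\geq c\,\ee^{-CpT}$.

By Jensen's inequality, the number $v=pZ_T$ satisfies $v\geq(2\pi\ee)^{-2}pT\ee^{-2\alpha v}$. Therefore $1+pT\leq1+(2\pi\ee)^2v\,\ee^{2\alpha v}\leq\ee^{Cv}$, that is,
\[
Z_T\geq cp^{-1}\log(1+pT).
\]
The same bound holds for the regret, because $R_T\geq\mu Z_T/(8N)$. Dividing the last display by $\log T$ and letting $T\to\infty$ gives the statement about $\Omega$.

\subsection{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

Define $\Lambda=\liminf\sqrt TD_T^{\mathrm c}$, which lies in $(0,\infty)$ by Appendices~\ref{app:upper} and~\ref{app:lower}. Fix $\varepsilon\in(0,\frac1{12})$. Constants do not depend on $\varepsilon$ or $K$. All $o(1)$ terms refer to $T\to\infty$ and are uniform over the utilities. Both directions begin by locating $\ba^*$ roughly and removing the affine parts of the local utilities.

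\begin{lem}\label{lem:local}
For large $T$, and within $2\varepsilon T+C_1p^{-1}\log T$ slots, each node $j$ can compute $y_j\in[-\frac12,\frac12]$, $v_j\in\mathbb R$ and $\overline\bg_j\in\mathbb R^N$ with the following properties. First, $\E\|\by-\ba^*\|^4\leq C/(\varepsilon T)$. Second, put
\[
\oU_j(\bx)=U_j(\by+\bx)-v_j-\overline\bg_j\cdot\bx,\qquad\bx\in\cA_0 .
\]
For every $\tau>0$, the event $\cG_\tau$ that
\[
\sum_j\overline\bg_j=\mathbf0,\qquad\|\by-\ba^*\|\leq\frac\tau2,\qquad|\oU_j(\mathbf0)|\leq G\tau^2,\qquad\|\nabla\oU_j(\mathbf0)\|\leq G\tau\quad\text{for all }j
\]
fails with probability at most $C/(\varepsilon T\tau^4)+o(1)$. A controller achieves the same with $p=1$ and without the $o(1)$ term.
\end{lem}
\begin{IEEEproof}
Use the schedule (\ref{eq:schedule}) for the largest number $n$ of epochs whose probing steps take at most $\varepsilon T$ slots in total. Then $\gamma_n^4\leq C/(\varepsilon T)$, $n\leq C\log T$ and $n\to\infty$. In the last $d_0=\lceil n^{1/3}\rceil$ epochs, increase the signalling length to $\lceil\sqrt n/p\rceil$. Signalling still takes at most $C_1p^{-1}\log T$ slots.

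By Lemma~\ref{lem:bit}, all nodes receive the last $d_0$ symbols correctly with probability $1-O(n^{-1/6})$. On that event, a wrong word has depth greater than $d_0$. By (\ref{eq:burst}), such a depth occurs with probability at most $2^{-d_0}$. So all the copies equal $z_n$ with probability $1-o(1)$. A controller simply replaces all the copies by $z_n$.

Let $\by=\by_n$, and let node $j$ compute $\overline\bg_j=\bg_j-\frac1N\sum_l\bg_l$ from its copy. The nodes then perform $\by$ for $\lfloor\varepsilon T\rfloor$ slots, and $v_j$ is the average observation of node $j$. When the copies agree, we have $\sum_j\overline\bg_j=\mathbf0$, $\|\by-\ba^*\|\leq AV(z_n)$ and $\|\nabla\oU_j(\mathbf0)\|\leq9LAV(z_n)$. The claims follow from Lemma~\ref{lem:moment}, Markov's inequality for $V(z_n)^4$, and Chebyshev's inequality for $v_j$.
\end{IEEEproof}

On $\cG_\tau$, the sum $\sum_j\oU_j$ is maximized at $\bx^*=\ba^*-\by$. If a final estimate $\ba$ always satisfies $\|\ba-\by\|\leq\sqrt N\tau$, then the Cauchy--Schwarz inequality gives, for every event $\mathcal H$,
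\begin{equation}\label{eq:bad}
\E\big(\|\ba-\ba^*\|^2\mathbf1_{\mathcal H}\big)\leq C\sqrt{\Pb(\mathcal H)/(\varepsilon T)}+C\tau^2\,\Pb(\mathcal H).
\end{equation}

\subsubsection{Proof of i)}
Let $K\geq K_0=\max\{1,4C_1\}$ and $\beta=1-3\varepsilon-C_1/K\geq\frac12$. Fix a horizon $T_0$ and a controller $\mathcal P$ for that horizon, with output in $\cA$ and worst-case error at most $D_{T_0}^{\mathrm c}+1/T_0$. Put $m=\lfloor\beta T/T_0\rfloor$ and $\tau=m^{-1/4}$, so that $\tau\leq\frac12$ for large $T$. Apply Lemma~\ref{lem:local} and define
\[
U_j'(\bx)=\tau^{-2}\,\oU_j(\tau\bx),\qquad\bx\in\cA .
\]
Rescaling preserves the Hessian bounds. So on $\cG_\tau$ these utilities satisfy \emph{A1}--\emph{A2}, with maximizer $\bx^*/\tau$. If the network performs $\by+\tau\bx$ for $m$ slots, node $j$ can turn its average observation into a Gaussian variable with mean $U_j'(\bx)$ and variance $\sigma^2/(m\tau^4)=\sigma^2$. These variables are exactly one slot of the Gaussian model for $U'$.

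Node~1 runs $\mathcal P$ with a precision $\iota>0$. It rounds each query to a grid of mesh $\iota$ in $\cA$ and sends it. The network performs the rounded query as above. Each node clips its variable to $[-1/\iota,1/\iota]$ and sends the cell of length $\iota$ that contains it. Node~1 feeds $\mathcal P$ a uniform point from each cell. At the end it sends the rounded output $\bx$, and node $i$ outputs $y_i+\tau x_i$.

Suppose that $\cG_\tau$ holds, and consider the ideal run in which every bit of this stage is delivered correctly. The $U_j'$ and their gradients are bounded by constants. So the vector fed to $\mathcal P$ converges in total variation to the exact answer to its query as $\iota\to0$, uniformly in the query and the utilities. There are $T_0$ queries and the loss is bounded. We can therefore fix $\iota$, independently of $T$, so that the ideal run has mean squared error at most $\tau^2(D_{T_0}^{\mathrm c}+2/T_0)$.

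This stage sends a number of bits that does not depend on $T$. We send them with base point $\by$, $h=\frac12$ and $\ell=\lceil\sqrt{\log T}/p_T\rceil$. They take $o(T)$ slots, and with probability $1-o(1)$ the actual run equals the ideal one. The total time is at most $2\varepsilon T+C_1T/K+\beta T+o(T)\leq T$.

Apply (\ref{eq:bad}) to the event that $\cG_\tau$ fails or a bit of this stage is wrong. Its probability is at most $C/(\varepsilon T_0)+o(1)$. Since $\tau^2\sqrt T\to\sqrt{T_0/\beta}$, we obtain
\[
\limsup_{T\to\infty}\sqrt TD_T^*(p_T)\leq\sqrt{T_0/\beta}\,\Big(D_{T_0}^{\mathrm c}+\frac2{T_0}\Big)+\frac C{\varepsilon\sqrt{T_0}} .
\]
Let $T_0\to\infty$ along a sequence that attains $\Lambda$, and then let $\varepsilon\to0$. The right side tends to $\Lambda(1-C_1/K)^{-1/2}\leq\Lambda(1+C_1/K)$, which proves \emph{i}). Taking $p_T=1$ and $K\to\infty$ shows that $\sqrt TD_T^{\mathrm c}\to\Lambda$.

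\subsubsection{Proof of ii)}
Suppose that, along a sequence of horizons $T$, distributed algorithms $\mathcal P_T$ have worst-case error at most $\Lambda'T^{-1/2}$. We build a controller that is asymptotically as accurate and uses fewer slots. Put
\[
\omega=(\log T)^{1/16},\qquad\tau=\omega T^{-1/4},\qquad\zeta=(\log\omega)^{-1/2}.
\]
The controller first applies Lemma~\ref{lem:local}.

\emph{Step 1: an artificial network.} Let $U_2^0(\bx)=-\mu\|\bx\|^2$ and $U_j^0=0$ for $j\neq2$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define on $\mathbb R^N$
\[
\varphi(\bx)=(1-\zeta)\,\psi\Big(\frac{\log(\|\bx\|/\tau)}{\log\omega}\Big),\qquad U_j'=U_j^0+\varphi\cdot(\oU_j-U_j^0).
\]
Then $\varphi=1-\zeta$ for $\|\bx\|\leq\tau$, and $\varphi=0$ for $\|\bx\|\geq\omega\tau$. Also $\|\bx\|\|\nabla\varphi\|+\|\bx\|^2\|\nabla^2\varphi\|\leq C\zeta^2$.

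Assume $\cG_\tau$. Then $\oU_j-U_j^0$ is bounded by $C\max\{\|\bx\|,\tau\}^2$, and its gradient by $C\max\{\|\bx\|,\tau\}$. Hence
\[
\nabla^2U_j'=(1-\varphi)\nabla^2U_j^0+\varphi\nabla^2\oU_j+O(\zeta^2).
\]
We have $1-\varphi\geq\zeta$, $\|\nabla^2U_j^0\|\leq L-\mu$ and $\sum_j\nabla^2U_j^0=-2\mu\mathbf I$. The resulting slack $\zeta\mu$ absorbs the term $O(\zeta^2)$, so $U'$ obeys both Hessian bounds for large $T$.

The gradient of $\sum_jU_j'$ at $\bx^*$ is $-2\mu\zeta\bx^*$. So its maximizer $\bx'$ satisfies
\begin{equation}\label{eq:shift}
\|\bx'-\bx^*\|\leq2\zeta\|\bx^*\|,\qquad\|\bx'\|\leq\tau .
\end{equation}
Moreover, $U_j'-U_j^0$ and its gradient tend to zero uniformly. For $|\theta|\leq\frac14$ and large $T$, the utilities $U_j^\theta(\ba)=U_j'(\ba-\theta\be_1)$ therefore satisfy \emph{A1}--\emph{A2}, with maximizer $\theta\be_1+\bx'$.

\emph{Step 2: the simulation.} The controller draws $\theta$ uniformly from $[-\frac14,\frac14]$ and simulates $\mathcal P_T$ on $U^\theta$, drawing the sets $\cI_{i,k}$ itself. Call slot $k$ \emph{far} if $\bx=\ha_k-\theta\be_1$ has norm at least $\omega\tau$, and \emph{near} otherwise.

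In a far slot the utilities equal $U_j^0(\bx)$, so the controller generates the observations without using a real slot. In a near slot it performs $\by+\bx$ in the real network and computes $o_j=\oU_j(\bx)+\xi_j$. It gives the simulated node $j$ the value
\[
U_j^0(\bx)+\varphi(\bx)\big(o_j-U_j^0(\bx)\big)+\sqrt{1-\varphi(\bx)^2}\,\xi_j',
\]
with fresh independent $\xi_j'\sim\mathcal N(0,\sigma^2)$. These values have the correct law.

Let $\nu\in(0,1)$, to be chosen in Step~3. If more than $(1-\nu)T$ near slots are requested, the controller aborts and outputs $\by$. Otherwise it outputs the projection of $\by+\ba_T-\theta\be_1$ on the ball of radius $\tau$ around $\by$. For large $T$ it uses at most $(1-\nu+3\varepsilon)T$ real slots.

\emph{Step 3: aborting is unlikely.} Condition on an outcome of Lemma~\ref{lem:local} in $\cG_\tau$. Let $\Pb$ be the joint law of $\theta$ and a complete run of $\mathcal P_T$ on $U^\theta$. Let $\mathcal J$ be the set of pairs $(j,k)$ with $j\in\cI_{1,k}\cup\{1\}$, and put
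\[
\Xi=\sigma^{-2}\sum_{(j,k)\in\mathcal J}U_j^\theta(\ha_k)^2,\qquad\mathcal S=\{|a_{1,T}-\theta|\leq T^{-1/8}\}.
\]
By the accuracy of $\mathcal P_T$, (\ref{eq:shift}) and Markov's inequality, $\Pb(\mathcal S)\to1$.

Define a second law $\Pb_0$ with one change: in each slot the sets $\cI_{i,k}$ are drawn first, and each $\tu_{j,k}$ with $(j,k)\in\mathcal J$ is given mean zero. Under $\Pb_0$, the data of node~1 are independent of $\theta$. So $\Pb_0(\mathcal S)\leq4T^{-1/8}$. The likelihood ratio is
\[
\mathcal L=\frac{d\Pb}{d\Pb_0}=\exp\Big(\sigma^{-2}\sum_{(j,k)\in\mathcal J}U_j^\theta(\ha_k)\,\tu_{j,k}-\frac\Xi2\Big).
\]
The variable $\mathcal L^2\ee^{-\Xi}$ is the likelihood ratio obtained by doubling these means, so it has $\Pb_0$-expectation one. By the Cauchy--Schwarz inequality,
\[
\Pb\big(\mathcal S,\ \Xi\leq\tfrac1{16}\log T\big)\leq\big(\Pb_0(\mathcal S)\,T^{1/16}\big)^{1/2}\leq2T^{-1/32}.
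\]
Hence $\Pb(\Xi\leq\frac1{16}\log T)\to0$.

The near slots contribute at most $CT(\omega\tau)^4=C\sqrt{\log T}$ to $\Xi$. In a far slot only $U_2^\theta$ is nonzero, and it is bounded. So
\[
\Xi\leq C\sqrt{\log T}+C_2n_{\mathrm f},
\]
where $C_2\geq1$ is a constant and $n_{\mathrm f}$ counts the far slots in which node~1 hears node~2. Choose $\nu=1/(64C_2K)$.

Whether a slot is far is decided before $\cI_{1,k}$ is drawn. So the contribution to $n_{\mathrm f}$ of the first $\lceil\nu T\rceil$ far slots is dominated by a binomial variable whose mean and variance are at most $\nu K\log T+1$. With probability $1-o(1)$, this contribution is at most $2\nu K\log T=\log T/(32C_2)$. On that event, having fewer than $\nu T$ far slots forces $\Xi\leq\frac1{16}\log T$ for large $T$. The probability of aborting is therefore $o(1)$.

\emph{Step 4: the error.} On $\cG_\tau$ and without abort, (\ref{eq:shift}) shows that the output is within
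\[
\|\ba_T-\theta\be_1-\bx'\|+2\zeta\|\by-\ba^*\|
\]
of $\ba^*$. This case contributes at most $(\Lambda'+o(1))T^{-1/2}$ to the mean squared error. An abort on $\cG_\tau$ has output $\by$, and contributes $o(T^{-1/2})$ by Step~3 and the Cauchy--Schwarz inequality. The failure of $\cG_\tau$ has probability at most $C/(\varepsilon\omega^4)$, and contributes $o(T^{-1/2})$ by (\ref{eq:bad}).

It follows that $\Lambda\leq\Lambda'\sqrt{1-\nu+3\varepsilon}$. Letting $\varepsilon\to0$ gives $\Lambda'\geq\Lambda(1+\nu/2)$, which proves \emph{ii}).

\subsubsection{Proof of the equivalence}
If $p_TT/\log T\to\infty$, apply \emph{i}) for every $K$. Otherwise $p_TT\leq K\log T$ along a subsequence, for some $K\geq K_0$. Applying \emph{ii}) to $\min\{p_T,K\log T/T\}$ shows that $D_T^*(p_T)/D_T^{\mathrm c}$ stays away from $1$ along that subsequence.

\end{document}
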